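\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{proposition}{Proposition}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf A Short Proof That Subgroup Prioritization Is Nearly Free\\ in Kidney Paired Donation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
A kidney paired donation (KPD) program may wish to serve one protected group first among patients who are medically alike. Zhang, Dai, and Li showed that, in a random pool of $N$ pairs, such priorities reduce the optimal utility by only $o(N)$. Their proof solves a limiting linear program, rounds the solution, and embeds it in the pool by repeated use of the Erd\H{o}s--R\'enyi perfect matching theorem. We give an elementary proof of less than a page that needs none of these steps. We charge a flat fee for using each low-priority subgroup, and a leave-one-out argument shows that the best plan net of fees already respects every priority. The proof covers general utilities, enforces the priorities exactly, and improves the loss to $O(\log N)$. As an application, we recover the same authors' bound on the price of fairness for general utilities.
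\end{abstract}

\section{Introduction}

\subsection{Priorities in kidney paired donation programs}

In a KPD program, patients with willing but incompatible donors trade donors along short cycles. The program chooses disjoint cycles of maximum total utility, and any rule about who must be served first can lower this maximum. The relative loss caused by a fairness rule is known as the \textit{price of fairness} \citep{bertsimas}. \citet{kratz} studies when priorities conflict with maximizing the number of transplants. For large random pools, \citet{ashlagi} describe an efficient allocation by blood type, and \citet{dickerson} use this description to bound the cost of favoring highly sensitized patients.

\citet{zhang} consider a \textit{protected feature}, such as race or gender, and ask for equal selection rates across protected groups at each sensitization level. Their analysis rests on one main result, their Proposition~1: within every medical type, either protected group can be given priority, at a total loss of $o(N)$. Their bounds on the price of fairness are derived from it.

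\subsection{Related arguments in random optimization problems}

The proof of \citet{zhang} is the only earlier one we know. It first builds clique factors in multipartite random graphs from the theorem of \citet{erdos}. It then sorts exchanges into templates, identifies the limiting optimum with the value of a linear program, divides the solution between the protected groups, rounds it, and realizes the rounded solution through clique factors.

We instead use the fact that the best solution avoiding an element does not depend on the randomness attached to that element. This device is well known. It underlies the isolation lemma of \citet{mvv} and the gap estimates of \citet{beier}. In a related spirit, \citet{wastlund} analyzes random assignment through the probability that one extra vertex enters the optimum. Logarithmic bounds in the random graph model used here also appear in \citet{csaji}, for the different question of how many altruistic donors make an exchange stable.

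\subsection{Our contributions}

First, we give a shorter proof of the prioritization result. What we add to the leave-one-out device is a flat fee, which forces the best plan to use each low-priority subgroup either many times or not at all. In the first case, an unmatched high-priority pair would have many independent chances to take the place of a low-priority pair. In the second case, the priority holds trivially. The proof needs no auxiliary lemma, and the only outside result it uses is the Borel--Cantelli lemma.

Second, the proof gives a stronger conclusion. The priorities hold with no tolerance, the loss is logarithmic, and nothing is assumed about the composition of the pool. We then deduce Proposition~2 of \citet{zhang}, their bound on the price of fairness for general utilities.

\section{Review of the optimization framework}\label{sec:review}

This section recalls the three optimization problems of \citet{zhang} that we compare. Section~\ref{sec:free} gives the unconstrained problem, and Section~\ref{sec:constraints} adds the priority and fairness constraints.

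\subsection{KPD program without constraints}\label{sec:free}

The pool is a directed graph $G_N$ without loops on a set $V$ of $N$ donor-patient pairs. An edge $(v,w)$ means that the donor of $v$ can give to the patient of $w$. Each vertex has a \textit{type} $\tau(v)$ from a fixed finite set. The type records the two blood types and the patient's sensitization level, one of $r_1,\dots,r_M$. Each vertex also has a protected feature $A(v)\in\{0,1\}$. We call the types and protected features together the \textit{labels}.

An \textit{exchange} is an admissible set $c$ of at most $k$ vertices, with a utility $u(c)\le B$, where $k\geq2$ and $B>0$ are constants. Admissibility and utility depend only on the subgraph induced by $c$, up to isomorphisms that preserve types. In particular, they ignore the protected feature. This covers cycles of bounded length, where we keep the best cycle on each vertex set, and the relevant subsets used in recourse strategies.

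A \textit{plan} $F$ is a family of disjoint exchanges, possibly empty. It covers the vertex set $V(F)=\bigcup_{c\in F}c$ and has utility $u(F)=\sum_{c\in F}u(c)$. We write $\Opt(G_N)$ for the largest utility of a plan.

\subsection{KPD program with priority or fairness constraints}\label{sec:constraints}

Let $\cP$ be a set of types, and for each $t\in\cP$ choose one protected group to be served first. This choice splits the vertices of type $t$ into a high-priority set $H_t$ and a low-priority set $L_t$. For $\epsilon\ge0$, let $\Opt^{\mathrm{prio}}_\epsilon(G_N)$ be the largest utility of a plan $F$ such that\footnote{In display (7) of \citet{zhang}, the difference in the first alternative has its two terms in the opposite order, so that it always holds. We use the stronger constraint that their text describes.}
\begin{equation}\label{eq:prio}
|H_t\setminus V(F)|\le\epsilon N\quad\text{or}\quad |L_t\cap V(F)|\le\epsilon N,\qquad\text{for all }t\in\cP.
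\end{equation}
The strictest case is $\epsilon=0$, where a plan may meet $L_t$ only if it covers all of $H_t$.

For fairness, let $V_{aj}$ be the set of vertices with protected feature $a$ and sensitization level $r_j$. A \textit{lottery} is a probability distribution on plans, and $\pi_v$ is the probability that it covers $v$. Given tolerances $l_j\ge0$, let $\Opt^{\mathrm{fair}}(G_N)$ be the largest expected utility of a lottery such that
\begin{equation}\label{eq:fair}
|D_j|\le l_j\quad\text{for }1\le j\le M,\qquad\text{where}\quad
D_j=\frac{1}{|V_{1j}|}\sum_{v\in V_{1j}}\pi_v-\frac{1}{|V_{0j}|}\sum_{v\in V_{0j}}\pi_v .
\end{equation}
The price of fairness is $\PoF(G_N)=1-\Opt^{\mathrm{fair}}(G_N)/\Opt(G_N)$, read as $0$ if $\Opt(G_N)=0$.

\section{Price of prioritization and fairness under random graph models}\label{sec:theory}

Given the labels, each ordered pair $(v,w)$ of distinct vertices is an edge independently with probability $p(\tau(v),\tau(w))$, where $p$ is a fixed function with values in $[0,1]$. This includes both models described by \citet{zhang}. In one, $p$ is constant. In the other, $p$ is $0$ when the blood types are incompatible, and otherwise $1-r_j$ for a receiving patient at level $r_j$. Let $p_0$ be the smallest positive number among the values $p(s,t)$ and $1-p(s,t)$, and put
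\[
q=p_0^{\,2(k-1)}>0.
\]
Almost sure statements hold however the graphs $G_N$ for different $N$ are coupled.

\subsection{Efficiency loss of exact prioritization}

Our main result is the following.

\begin{proposition}\label{prop:main}
For any labels and any integer $m\ge1$, with probability at least $1-N(1-q)^m$,
\begin{equation}\label{eq:main}
\Opt(G_N)-\Opt^{\mathrm{prio}}_{0}(G_N)\le Bm|\cP|.
\end{equation}
Consequently, with probability one, for every sequence $\epsilon_N\ge0$,
\[
0\le\Opt(G_N)-\Opt^{\mathrm{prio}}_{\epsilon_N}(G_N)=O(\log N).
\]
The same holds if both problems are restricted to plans that cover at most $\kappa_t$ vertices of each type $t$, for any caps $\kappa_t\ge0$ determined by the labels.
\end{proposition}

Proposition~1 of \citet{zhang} is the second display with $\epsilon_N\downarrow0$ and with $o(N)$ in place of $O(\log N)$. The caps are needed only for the next application.

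\subsection{Upper bound for the price of fairness}

Suppose now that the labels are independent and identically distributed. Let $\mu_{t,a}$ be the probability of type $t$ and protected feature $a$, put $\mu_t=\mu_{t,0}+\mu_{t,1}$, and discard types with $\mu_t=0$. Write $j(t)$ for the index of the sensitization level of $t$. Put $\overline\mu_{j,a}=\sum_{t:j(t)=j}\mu_{t,a}$, and assume that these numbers are positive, so that the bound below is defined.

\begin{proposition}\label{prop:fair}
For any tolerances $l_j\ge0$, which may vary with $N$, almost surely
\begin{equation}\label{eq:pof}
\limsup_{N\to\infty}\PoF(G_N)\le
\max_{t,a}\frac{\mu_{t,1-a}\,\overline\mu_{j(t),a}-\mu_{t,a}\,\overline\mu_{j(t),1-a}}{\mu_t\,\overline\mu_{j(t),a}}.
\end{equation}
\end{proposition}

This is Proposition~2 of \citet{zhang}. The bound vanishes when the two protected groups have the same blood type distribution at every sensitization level.

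\section{Discussion}

The proof of Proposition~\ref{prop:main} never needs to know the optimal value or the shape of an optimal plan. It uses only two operations: deleting exchanges, and replacing a vertex by another of the same type. It therefore applies under any side constraint that is determined by the labels, allows the empty plan, and is preserved by these operations.

\citet{zhang} also state a more specialized application, their Proposition~3, for the number of transplants under particular blood type frequencies. We do not reprove it. Section~\ref{sec:example} shows that its formula can fall below the true price of fairness when the pool is formed by discarding compatible pairs.

\newpage
\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\huge\bfseries Supplementary material
\end{center}

Section~\ref{sec:proofs} proves Propositions~\ref{prop:main} and~\ref{prop:fair}. Section~\ref{sec:example} gives the example mentioned in the Discussion, which neither proof uses.

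\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We condition on the labels and put $L=\bigcup_{t\in\cP}L_t$.

\medskip
\noindent\textbf{Step 1: A fee for each low-priority subgroup.}
Give each plan the score
\[
s(F)=u(F)-Bm\cdot\bigl|\{t\in\cP: V(F)\cap L_t\ne\emptyset\}\bigr|.
\]
Rank plans by higher score. Break ties in favor of covering fewer vertices of $L$, and then by an order on families of subsets of $V$ that is fixed before the edges are drawn. Let $F^*$ be the best plan. Comparison with a plan of maximum utility gives
\begin{equation}\label{eq:near}
u(F^*)\ge s(F^*)\ge\Opt(G_N)-Bm|\cP|.
\end{equation}
If $F^*$ meets $L_t$, then more than $m$ of its exchanges do. Otherwise, deleting those exchanges would lose at most $Bm$ in utility, save a fee of $Bm$, and cover fewer vertices of $L$, giving a better plan.

\medskip
\noindent\textbf{Step 2: Leaving one vertex out.}
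Fix $t\in\cP$ and $v\in H_t$. Let $E_v$ be the event that $F^*$ meets $L_t$ but does not cover $v$. We claim that $\Pr(E_v)\le(1-q)^m$.

Condition on the graph $G_N-v$. This determines the best plan $F^v$ among those that do not cover $v$, and on $E_v$ we have $F^*=F^v$. By Step~1, $E_v$ is then impossible unless $F^v$ has $m$ distinct exchanges $c_1,\dots,c_m$ that meet $L_t$. Fix such exchanges and vertices $w_i\in c_i\cap L_t$, and now reveal the edges at $v$.

Say that $v$ \textit{copies} $w_i$ if $v$ and $w_i$ have the same in-neighbors and the same out-neighbors in $c_i\setminus\{w_i\}$. This prescribes the presence or absence of at most $2(k-1)$ edges at $v$. Each prescribed outcome has already occurred at $w_i$, which has the same type as $v$, so its probability is positive and hence at least $p_0$. Thus $v$ copies $w_i$ with probability at least $q$. These $m$ events are independent, because the $c_i$ are disjoint.

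On $E_v$, none of them occurs. Indeed, if $v$ copied $w_i$, then replacing $w_i$ by $v$ in $F^*$ would give a plan with the same utility, no new fee, and fewer vertices of $L$, and this plan would be better than $F^*$. The claim follows.

\medskip
\noindent\textbf{Step 3: Conclusion.}
With probability at least $1-N(1-q)^m$, no $E_v$ occurs. Then $F^*$ satisfies \eqref{eq:prio} with $\epsilon=0$, and \eqref{eq:near} gives \eqref{eq:main}. For $m=\lceil 3q^{-1}\log N\rceil$, the failure probability is at most $N^{-2}$, whatever the labels. The almost sure statement now follows from the Borel--Cantelli lemma and from $\Opt^{\mathrm{prio}}_0\le\Opt^{\mathrm{prio}}_\epsilon\le\Opt$. Finally, the deletion in Step~1 and the replacement in Step~2 both preserve caps, so the same proof applies to capped plans.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fair}]
We use the inequality $\Pr(|X-\mathbb{E}X|\ge\eta n)\le2e^{-2\eta^2n}$ for a binomial variable $X$ with $n$ trials and $\eta>0$ \citep{hoeffding}. With the Borel--Cantelli lemma, it shows that the empirical label frequencies converge almost surely.

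Let $n_{t,a}$ count the vertices of type $t$ and feature $a$, and put
\[
n_t=n_{t,0}+n_{t,1},\qquad
\theta_{j,a}=\frac{|V_{aj}|}{|V_{0j}|+|V_{1j}|},\qquad
\lambda_N=\min_{t,a}\frac{n_{t,a}}{\theta_{j(t),a}\,n_t}.
\]
Almost surely the denominators are positive for large $N$; we set $\lambda_N=0$ when they are not. Since $\theta_{j,0}+\theta_{j,1}=1$, we have $0\le\lambda_N\le1$. Moreover, almost surely,
\[
1-\lambda_N\longrightarrow\max_{t,a}\left\{1-\frac{\mu_{t,a}(\overline\mu_{j(t),0}+\overline\mu_{j(t),1})}{\mu_t\,\overline\mu_{j(t),a}}\right\},
\]
which equals the right side of \eqref{eq:pof}.

\medskip
\noindent\textbf{Step 1: Capped plans.}
Take the caps $\kappa_t=\lambda_Nn_t$. Sort the exchanges of an unconstrained optimal plan by the isomorphism class of their typed induced subgraphs. The number of classes is at most a constant $K$. From each class, keep $\lfloor\lambda_Nz\rfloor$ of its $z$ members. The resulting plan obeys the caps and has utility at least $\lambda_N\Opt(G_N)-KB$.

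For $\sigma\in\{0,1\}^M$, give priority to group $\sigma_{j(t)}$ in every type $t$. Apply Proposition~\ref{prop:main} to each of these $2^M$ choices. Almost surely, we obtain capped plans $F_\sigma$ that respect their priorities exactly and satisfy
\begin{equation}\label{eq:sigma}
u(F_\sigma)\ge\lambda_N\Opt(G_N)-O(\log N).
\end{equation}

\medskip
\noindent\textbf{Step 2: The favored group has the higher rate.}
Fix $j$, put $a=\sigma_j$, and suppose that $F_\sigma$ covers $y_t$ vertices of a type $t$ with $j(t)=j$. By priority, the number of them in group $a$ is either $y_t$ or $n_{t,a}$. Both numbers are at least $\theta_{j,a}y_t$, because $\theta_{j,a}y_t\le\theta_{j,a}\lambda_Nn_t\le n_{t,a}$. Summing over $t$ shows that group $a$ receives at least its proportional share $\theta_{j,a}$ of the covered vertices at level $r_j$. Hence $F_\sigma$ has $D_j\ge0$ if $\sigma_j=1$, and $D_j\le0$ if $\sigma_j=0$.

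\medskip
\noindent\textbf{Step 3: Mixing.}
Each $D_j$ is linear in the lottery. Pair the plans whose indices $\sigma$ differ only in coordinate $M$. Some mixture of each pair has $D_M=0$, and it keeps the weak signs of $D_1,\dots,D_{M-1}$ that the pair shares. Repeat with these $2^{M-1}$ lotteries and coordinate $M-1$, and so on. We end with one lottery for which every $D_j$ is $0$. It satisfies \eqref{eq:fair}, so \eqref{eq:sigma} gives
\begin{equation}\label{eq:additive}
\Opt^{\mathrm{fair}}(G_N)\ge\lambda_N\Opt(G_N)-O(\log N).
\end{equation}

\medskip
\noindent\textbf{Step 4: Relative loss.}
Let $\beta$ be the probability that $k$ given vertices contain an exchange of positive utility. If $\beta=0$, then $\Opt(G_N)=0$ almost surely and there is nothing to prove. Otherwise, fix $\lfloor N/k\rfloor$ disjoint blocks of $k$ vertices. By Hoeffding's inequality, almost surely for all large $N$, at least a fraction $\beta/2$ of the blocks contain such an exchange. Utilities take finitely many values, so $\Opt(G_N)$ is then at least a positive constant times $N$. Dividing \eqref{eq:additive} by $\Opt(G_N)$ gives $\PoF(G_N)\le1-\lambda_N+o(1)$, which proves \eqref{eq:pof}.
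\end{proof}

\section{An example for the transplant-count bound}\label{sec:example}

We follow the sampling scheme in Section~4 of \citet{zhang}, which keeps a pair with probability $1$ if its blood types are incompatible and with probability $r$ otherwise.\footnote{The product formula displayed before their Proposition~3 puts the factor $r$ on all blood type combinations. Their definitions of $S_a$ and $T_a$ do not, and agree with the sampling scheme used here.} Edges follow the blood type model, exchanges are cycles of length at most three, and $u(c)=|c|$.

Take a single sensitization level $r=1/5$. Group~1 has population share $\mu_1=2/3$ and blood types O and A with probabilities $1/2$ each. Group~0 has share $\mu_0=1/3$ and blood types O and B with probabilities $1/10$ and $9/10$. A donor and patient belong to the same group and, given the group, have independent blood types. The overall frequencies of O, A, B, AB are $11/30,\,10/30,\,9/30,\,0$. Thus their hypotheses $1.5\overline\mu_A>\overline\mu_O>\overline\mu_A>\overline\mu_B>\overline\mu_{AB}$ and $\overline\gamma=r<0.4$ hold.

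\medskip
\noindent\textbf{The stated bound.}
Their Proposition~3 bounds the limiting price of fairness by
\[
\max\left\{\frac{S_1T_0-S_0T_1-S_0R_1}{S_1Q},\ \frac{S_0T_1-S_1T_0-S_1R_0}{S_0Q},\ 0\right\}.
\]
Let $o_a$ be the frequency of blood type O in group $a$, and put $h_a=\mu_ao_a(1-o_a)$. In this example their definitions reduce to $T_a=r(\mu_a-h_a)$, $S_a=T_a+h_a$, $Q=r$, and $R_1=-R_0=r(h_1-h_0)$. In units of $1/1500$,
\[
T_1=150,\quad S_1=400,\quad T_0=91,\quad S_0=136,\quad Q=300,\quad R_1=41.
\]
The bound is therefore $\max\{10424/120000,\ 400/40800,\ 0\}<0.087$.

\medskip
\noindent\textbf{The actual loss.}
In units of $N/536$, and up to $o(1)$, the pool almost surely has the following composition by (donor, patient) blood type:
\[
\begin{array}{c|ccccccc}
 &(\mathrm O,\mathrm O)&(\mathrm A,\mathrm A)&(\mathrm O,\mathrm A)&(\mathrm A,\mathrm O)&(\mathrm B,\mathrm B)&(\mathrm O,\mathrm B)&(\mathrm B,\mathrm O)\\\hline
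\text{group }1&50&50&50&250&0&0&0\\
\text{group }0&1&0&0&0&81&9&45
\end{array}
\]
Form two-way exchanges greedily between the two halves of each of (O,O), (A,A), and (B,B), between (O,A) and (A,O), and between (O,B) and (B,O). While at least $\sqrt N$ candidates remain, each step fails with probability at most $(9/25)^{\sqrt N}$. Hence $\Opt(G_N)$ is almost surely at least $51+50+81+100+18-o(1)=300-o(1)$ units.

In this pool an A donor can give only to an A patient, so every plan covers at most as many (A,O) pairs as (O,A) pairs. It thus covers at most $200+o(1)$ of the $400$ units of group~1. If $l_1\to0$, as it does for both tolerances recommended by \citet{zhang}, a fair lottery selects each group at a rate of at most $1/2+o(1)$. Its expected utility is then at most $268+o(1)$ units. Therefore, almost surely,
\[
\liminf_{N\to\infty}\PoF(G_N)\ge 32/300>0.106,
\]
which exceeds the stated bound.

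\end{document}
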